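# Global Convergence of Mean-Field Semi-Gradient TD without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On non-reversible chains, existing convergence proofs for neural temporal-difference learning rely on lazy training, a well-conditioned kernel, or strong regularization. We show that a heavy tail in the initial hidden weights, however small its mass, can replace these conditions. On every finite on-policy problem, plain TD with a two-layer tanh network in the mean-field scaling then converges exponentially to the true value function. For Student-$t$ weights, polynomial width suffices. The result extends to deep networks and to TD(0) along a single trajectory. We also prove that the noisy mean-field dynamics converge for all sufficiently *weak* regularization, to a law that approaches the exact Bellman solution of least relative entropy. Finally, a vanishing noise schedule drives the time-averaged error to zero from any initialization of the hidden layer.

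## 1 Introduction

On-policy temporal-difference (TD) learning converges when the value function is linear in its parameters, and it can diverge when it is not (Tsitsiklis & Van Roy, 1997). Its expected update is a gradient when the Markov chain is reversible (Ollivier, 2018), but in general there is no loss that it decreases. A basic question is therefore whether TD finds the value function when it trains a neural network whose features are free to move.

The known answers each need a strong extra hypothesis. Cai et al. (2019) and Agazzi & Lu (2022) prove convergence in the lazy regime. In the mean-field regime, Agazzi & Lu identify the limit provided that one exists. Zhang et al. (2020) bound the best iterate, with an error that vanishes only as the output scale becomes large. Brandfonbrener & Bruna (2020) require the condition number of the tangent kernel to stay below a measure of reversibility.

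Most recently, Settai, Kozuno & Ito (2026) proved last-iterate convergence of mean-field TD with weight decay $\lambda$ and Langevin noise of temperature $\tau$. They assume $\rho\tau>L_p$, where $\rho$ is a log-Sobolev constant and $L_p$ measures the effect of bootstrapping. The Gaussian tails of their Gibbs laws force $\rho\tau\le\lambda$. Their condition therefore requires $\lambda>L_p$, and the regularization cannot be removed.

Our first result removes it. Consider the network $V(s)=\frac1M\sum_i c_i\tanh(w_i\cdot x_s)$ on a finite state space, with the $w_i$ drawn from a heavy-tailed law. Train both layers by semi-gradient TD, without noise, weight decay, projection, target network or time-scale separation. With probability at least $1-M^{-1+o(1)}$, all weights converge and

$$
V_t\longrightarrow V^\pi\quad\text{exponentially fast}
$$

(Theorem 1). The irreducible chain, the rewards, the discount factor and the output scale are arbitrary. If the activation saturates exactly, Gaussian initialization is enough.

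The proof has three parts, which are closed by a continuity argument. First, a few neurons start so deep in saturation that they hardly move. An identity for the output layer turns this into a bound on $\int|V_t-V^\pi|^2dt$, whatever the other neurons do. Second, a Lyapunov function built from the moving tangent kernel improves this to a bound on $\int|V_t-V^\pi|\,dt$. Third, this last integral controls how far the saturated neurons travel, so they remain saturated forever.

Our second result concerns the dynamics of Settai et al. at the opposite end of the regularization range. For every fixed ratio $\lambda/\tau$ and all sufficiently small $\tau$, the parameter law converges exponentially from the same initializations to the unique equilibrium $\nu_\star$ (Theorem 2). Moreover,

$$
|V_{\nu_\star}-V^\pi|=O(\tau),\qquad
\nu_\star\ \xrightarrow[\tau\to0]{}\ \arg\min\{D_{\rm KL}(\nu\|g):V_\nu=V^\pi\},
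$$

where $g=\mathcal N(0,\frac\tau\lambda I)$. The limit is independent of the initial features, and regression on the true values selects the same law.

We also show that vanishing noise can create the required tail from any initial hidden layer (Theorem 3). Theorems 4–6 treat deep networks, sampled updates and continuous state spaces. Table 1 compares the results.

**Table 1.** Guarantees for neural TD on non-reversible chains. The settings differ, so no row implies another.

| | Main hypothesis | Conclusion |
|---|---|---|
| Cai et al. (2019) | lazy training | averaged iterate, approximate |
| Zhang et al. (2020) | large output scale | best iterate, approximate |
| Brandfonbrener & Bruna (2020) | kernel well conditioned everywhere | last iterate, exact |
| Agazzi & Lu (2022) | lazy training, or convergence assumed | last iterate, exact |
| Settai et al. (2026) | strong regularization | last iterate, biased |
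| Theorem 1 | heavy-tailed initialization | last iterate, exact |
| Theorem 2 | the same, with weak regularization | last iterate, bias $O(\tau)$ |

**Additional related work.** Lemma 1 adapts an argument of Brandfonbrener & Bruna (2020), who bound the $\liminf$ of the error for a homogeneous network with an added linear branch. Agazzi & Lu (2022) use the inverse kernel as a metric near initialization. Neurons at infinity appear in the conditional convergence theory for sigmoid regression of Chizat & Bach (2018); see also Petit et al. (2026). For regression, a lower bound on the kernel already yields convergence, as in Chen et al. (2022). This is not so for TD, since $\dot e=-K_tAe$ can be unstable for nonsymmetric $A$ even when $K_t$ is uniformly positive definite.

Langevin dynamics in monotone games are locally stable (Wang & Chizat, 2026; Seo et al., 2026) but can oscillate (Mourrat & Pillaud-Vivien, 2026). Monotonicity alone therefore does not give Theorem 2. The slow motion along a solution manifold behind that theorem is in the spirit of Katzenberger (1991). Li et al. (2026) study the statistical benefit of feature learning by TD in structured problems, which is a complementary question.

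## 2 Problem Setting

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Relative entropy is $D_{\rm KL}$, and relative Fisher information is $\mathcal I(\nu\|\nu')=\int|\nabla\log(d\nu/d\nu')|^2d\nu$. The constant $C$ may change from line to line.

### 2.2 Reinforcement Learning Setup

Fix a policy $\pi$ in a Markov decision process with bounded rewards and discount factor $\gamma\in[0,1)$. Except in Theorem 6, the states are $1,\dots,n$. The transition matrix $P$ under $\pi$ is irreducible, with stationary distribution $d^\pi$, and $r^\pi$ is the mean reward. The expected TD error of $V\in\mathbb R^n$ is

$$
u(V):=\operatorname{diag}(d^\pi)\,(r^\pi+\gamma PV-V).
$$

The matrix $P$ is nonexpansive in $L^2(d^\pi)$ and in the sup norm. With $\mu:=(1-\gamma)\min_sd^\pi(s)$, this gives

$$
u(V^\pi)=0,\qquad
\langle u(V)-u(V'),V-V'\rangle\le-\mu|V-V'|^2,\qquad
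\|u(V)-u(V')\|_1\le2|V-V'|.\tag{1}
$$

Set $N_0:=\max\{16,n,1/\mu,|V^\pi|\}$. Along a trajectory we write

$$
e_t:=V_t-V^\pi,\qquad u_t:=u(V_t),\qquad \ell(t):=\int_0^t|e_{t'}|\,dt'.
$$

### 2.3 Two-Layer Networks and the TD Flow

State $s$ has input $x_s\in\mathbb R^d$, which may include a bias coordinate. A neuron $\theta=(c,w)$ has output $\phi(\theta)=a\,h\in\mathbb R^n$, where

$$
a=\sigma_B(c):=B\tanh(c/B),\qquad h=(\sigma(w\cdot x_s))_{s\le n}.
$$

Here $B\in[1,\infty]$. The case $\sigma_\infty(c):=c$ is the usual linear output layer, and $B<\infty$ gives a network of the type studied by Settai et al. Note that $\sigma_B'(c)=1-a^2/B^2$.

The activation $\sigma$ is either $\tanh$ or a *flat sigmoid*. By this we mean a smooth function with $|\sigma|,|\sigma'|,|\sigma''|\le1$ that equals $\operatorname{sgn}$ outside a bounded interval. Define

$$
\omega(R):=\sup_{|z|\ge R}\max\{|\sigma(z)-\operatorname{sgn}z|,\ |\sigma'(z)|\}.
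$$

For tanh, $\omega(R)\le4e^{-2R}$. For a flat sigmoid, $\omega(R)=0$ when $R$ is large.

A parameter law $\nu$ represents $V_\nu:=\int\phi\,d\nu$. Width $M$ corresponds to an empirical law with $M$ atoms, and we put $M=\infty$ for a general law. We write $\mathbb E$ for the average over neurons. The *TD flow* is $\dot\theta=\nabla_\theta\langle u_t,\phi(\theta)\rangle$ with $V_t=\mathbb E[a_th_t]$, that is,

$$
\dot c=\sigma_B'(c)\langle u_t,h\rangle,\qquad
\dot w=a\sum_su_t(s)\,\sigma'(w\cdot x_s)\,x_s.\tag{2}
$$

It has a unique global solution if $B<\infty$ or if the initial values $c_0$ are bounded. Indeed, $\sup|a_t|$ then grows at most exponentially, and the coefficients are Lipschitz while $a$ is bounded. The values satisfy $\dot V_t=K_tu_t$, where $K_t=K_{\nu_t}$ and

$$
(K_\nu)_{ss'}:=\int\langle\nabla\phi_s,\nabla\phi_{s'}\rangle\,d\nu .
$$

Rescaling the network output amounts to rescaling the rewards and time, so every output scale is covered.

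We say that the flow *converges regularly* if every parameter converges, $V_t\to V^\pi$, and the limiting kernel is positive definite.

### 2.4 Noisy Dynamics

For $B<\infty$, the regularized dynamics of Settai et al. are

$$
d\theta_t=\big(\nabla_\theta\langle u(V_{\nu_t}),\phi(\theta_t)\rangle-\lambda\theta_t\big)dt+\sqrt{2\tau}\,dW_t,\qquad \nu_t=\operatorname{Law}(\theta_t).\tag{3}
$$

## 3 Main Assumptions and Preliminary Results

The first assumption is in force whenever the state space is finite. Distinct inputs in the unit ball with a common nonzero bias coordinate satisfy it for some $\Delta$.

**Assumption 1 (Separated inputs).** For some $\Delta\in(0,1]$, we have $\Delta\le|x_s|\le1$ for all $s$, and $|x_s\cdot x_{s'}|\le(1-\Delta)|x_s||x_{s'}|$ for $s\ne s'$.

**Assumption 2 (Initialization).** Under $\nu_0$, the variables $c$ and $w$ are independent, $\mathbb P(|c|\le1)\ge1/2$ and $\mathbb E\sinh^2c\le4$. In addition, one of the following holds.

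- **(H)** $\sigma=\tanh$, and $\log\mathbb P(w\in\mathcal C,\ |w|\ge R)=o(R)$ as $R\to\infty$ for every nonempty open cone $\mathcal C$.
- **(F)** $\sigma$ is a flat sigmoid and $w$ has full support.

A standard Gaussian $c$ is allowed, as is $c=0$. Condition (H) holds for Student-$t$ weights with any scale and any number of degrees of freedom. An arbitrary law of $w$ satisfies (H) after an arbitrarily small Student-$t$ component is mixed in.

Let $\chi(w):=(\operatorname{sgn}(w\cdot x_s))_{s\le n}$. The saturated neurons and their Gram matrix are

$$
\Omega_R:=\{(c,w):|c|\le1,\ \min_s|w\cdot x_s|\ge R+1\},\qquad
G_R(\nu):=\int_{\Omega_R}\chi\chi^\top d\nu .
$$

Put $m(R):=\lambda_{\min}(G_R(\nu_0))\in[0,1]$.

**Proposition 1 (Saturated neurons span).**

(a) There are $v_1,\dots,v_n\in\mathbb R^d$, with every $v_j\cdot x_s\ne0$, whose sign vectors $\chi_j:=\chi(v_j)$ form a basis of $\mathbb R^n$.

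(b) Under Assumption 2, $m(R)=e^{-o(R)}$ in case (H), and $m(R)>0$ for every $R$ in case (F).

(c) If moreover $w$ is standard multivariate Student-$t$ with $k$ degrees of freedom, then $m(R)^{-2}\le C_k(n/\Delta)^{5k+1}(R+1)^{2k}$.

The next lemma takes the place of a decreasing loss. It uses only the equation for $c$, so the features $h_t$ may evolve in any way. Define

$$
\Psi(a,a^*):=\int_{a^*}^a\frac{y-a^*}{(1-y^2/B^2)^2}\,dy\ \ge\ \tfrac12(a-a^*)^2 .
$$

**Lemma 1 (Output-layer inequality; cf. Brandfonbrener & Bruna, 2020).** Assign to each neuron a time-independent number $a^*$, with $\sup|a^*|<B$. Then

$$
\mathbb E\Psi(a_T,a^*)+\mu\int_0^T|e_t|^2dt\ \le\ \mathbb E\Psi(a_0,a^*)+2\int_0^T|e_t|\,\big\|\mathbb E[a^*h_t]-V^\pi\big\|_\infty dt .
$$

## 4 Main Results

### 4.1 Policy Evaluation without Regularization

We state the central lemma for any architecture whose last hidden layer has outputs $h_t\in[-1,1]^n$. We require that $V_t=\mathbb E[a_th_t]$, that $c$ follows (2), and that $\dot V_t=K_tu_t$ for a symmetric $C^1$ matrix $K_t\succeq\mathbb E[\sigma_B'(c_t)^2h_th_t^\top]$.

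**Lemma 2 (Finite length).** Let $N\ge N_0$, $\Gamma\ge1$ and $\ell_*:=N^9\Gamma^2$. Assume $B\ge N^4$ and $\mathbb E\sinh^2c_0\le N$. Suppose that the following hold on $[0,T)$.

(i) There is a fixed set $\Omega$ of neurons with $|c_0|\le1$, each with a fixed vector $\chi\in\{\pm1\}^n$, such that $\mathbb E[1_\Omega\chi\chi^\top]\succeq I/N$ and $\|h_t-\chi\|_\infty\le\ell_*^{-2}$ on $\Omega$.

(ii) Whenever $\mathbb Ea_t^2\le N^4$, we have $\|K_t\|\le\Gamma$ and $\|\dot K_t\|\le\Gamma|e_t|$.

Then $\ell(t)\le\ell_*$, $\mathbb Ea_t^2\le N^4$ and $K_t\succeq I/(4N)$ on $[0,T)$. If $T=\infty$, then also

$$
|e_t|\le\exp\Big(-\frac{t-\ell_*^2}{8N^2}\Big)\qquad(t\ge\ell_*^2).\tag{4}
$$

The lemma does not require the kernel to stay near its initial value. For two layers, its hypotheses follow from a condition that can be checked at time zero.

**Proposition 2 (A criterion at initialization).** Let the initial law $\nu$ have width $M\le\infty$, and assume $\bar B:=\min\{B,\sqrt M\}<\infty$. Suppose that for some $N\ge N_0$ and $R>0$,

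$$
G_R(\nu)\succeq I/N,\qquad \int\sinh^2c\,d\nu\le N,\qquad B\ge N^4,\qquad\omega(R)\le N^{-51}\bar B^{-4}.
$$

Then the TD flow converges regularly, and (4) holds with $\ell_*=N^{25}\bar B^2$.

For tanh, the required depth $R$ is only logarithmic in the other parameters. This is why any tail heavier than exponential is enough.

**Theorem 1 (Global convergence to the value function).** Let Assumption 2 hold.

(a) *Finite width.* Let $B=\infty$, draw $M$ neurons independently from $\nu_0$, and put $N:=MN_0$. With probability at least $1-M^{-1+o(1)}$, the TD flow converges regularly and

$$
|V_t-V^\pi|\le\exp\Big(-\frac{t-N^{52}}{8N^2}\Big)\qquad(t\ge N^{52}).
$$

For tanh and standard multivariate Student-$t$ weights with $k$ degrees of freedom, the failure probability is at most $C_k(n/\Delta)^{5k+3}(\log N)^{2k}/M$.

(b) *Infinite width.* For every sufficiently large finite $B$, the TD flow started from $\nu_0$ converges regularly, and $V_t\to V^\pi$ exponentially.

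For Student-$t$ weights, the sufficient width is polynomial in $n/\Delta$. It is polylogarithmic in $1/(1-\gamma)$, in $1/\min_sd^\pi(s)$ and in the reward scale. Neither part of the theorem is a lazy limit. As $M\to\infty$ one obtains the nonlinear mean-field dynamics, and $B\to\infty$ only removes the squashing of the output weights.

### 4.2 Weak Regularization

The limit in Theorem 1 depends on the initialization. Weak regularization removes this dependence and preserves convergence.

**Theorem 2 (Convergence for all small regularization).** Let $\sigma=\tanh$ and $B<\infty$. Let $\nu_0$ have a finite second moment, and suppose that the TD flow from $\nu_0$ converges regularly. Fix any $\kappa>0$, and put $\lambda=\kappa\tau$ and $g=\mathcal N(0,I/\kappa)$. There are $\tau_0,C>0$ such that for every $\tau\in(0,\tau_0]$, equation (3) has a unique stationary law $\nu_\star$, and

$$
D_{\rm KL}(\nu_t\|\nu_\star)\le Ce^{-\tau t/C}\qquad(t\ge1/\tau).
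$$

Furthermore, $D_{\rm KL}(\cdot\|g)$ has a unique minimizer $\nu^\dagger$ on $\{\nu:V_\nu=V^\pi\}$, and

$$
|V_{\nu_\star}-V^\pi|\le C\tau,\qquad D_{\rm KL}(\nu_\star\|\nu^\dagger)\le C\tau^2 .
$$

By Theorem 1(b), the hypothesis holds for large $B$ and every heavy-tailed initialization of finite variance. Student-$t$ weights with $k>2$ are an example. The saturated neurons are needed only in the initial phase. On the time scale $1/\tau$ all neurons move, and a different Lyapunov function controls the dynamics.

### 4.3 Arbitrary Initialization

Noise can also supply the saturated neurons, even when its temperature decays almost as fast as $1/t$.

**Theorem 3 (Vanishing noise).** Let $\sigma=\tanh$ and $B=M=\infty$, and let $\nu_0$ be any law under which $c$ is bounded. Add independent noise $\sqrt{2\tau_t}\,dW_t$ to the equation for $w$ in (2), where

$$
\tau_t=\tau\,\frac{\log(1+t)}{1+t}
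$$

and $\tau>0$ is arbitrary. Then there is a constant $C$ such that

$$
\frac1T\int_0^T|V_t-V^\pi|^2dt\le\frac{(\log T)^C}{T}\qquad(T\ge3).
$$

### 4.4 Extensions

**Deep networks.** Consider $L$ hidden layers of width $M$:

$$
h^1_i(s)=\tanh(w_i\cdot x_s),\qquad
h^l_i=\tanh\Big(\frac1M\sum_{i'}\sigma_B(W^l_{ii'})h^{l-1}_{i'}\Big),\qquad
V=\frac1M\sum_i\sigma_B(c_i)h^L_i .
$$

Let $\vartheta$ collect all parameters. The TD flow is $\dot\vartheta=\Lambda\sum_su_t(s)\nabla V_s(\vartheta)$, where $\Lambda$ is the diagonal matrix of learning rates. The two-layer flow (2) has $\Lambda=MI$.

**Theorem 4 (Any depth).** Fix $L\ge2$ and $q\ge4$, and let $B=M^q$. Give the output layer learning rate $M$ and each hidden layer any rate in $(0,M^q]$. Draw all parameters independently, with standard Cauchy hidden parameters and with the $c_i$ as in Assumption 2. With probability tending to one as $M\to\infty$, the TD flow converges regularly, and (4) holds with $N=M$ and $\ell_*=M^C$.

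**Sampled updates.** Along one trajectory of the policy, with observed rewards $r_k$, TD(0) is

$$
\vartheta_{k+1}=\vartheta_k+\eta_k\big(r_k+\gamma V_{s_{k+1}}(\vartheta_k)-V_{s_k}(\vartheta_k)\big)\Lambda\nabla V_{s_k}(\vartheta_k).
$$

**Theorem 5 (Single-trajectory TD(0)).** Suppose that the TD flow of a finite network converges regularly from $\vartheta_0$, as in Theorem 1(a) or Theorem 4. Let $\eta_k=(k+k_0)^{-\alpha}$ with $\alpha\in(2/3,1)$. With probability tending to one as $k_0\to\infty$, the iterates $\vartheta_k$ converge and $V(\vartheta_k)\to V^\pi$.

**Continuous states.** Let the state space be a bounded Borel subset of $\mathbb R^{d-1}$, and let $d^\pi$ be any stationary distribution. Take $x_s$ to be a fixed positive multiple of $(s,1)$, with $|x_s|\le1$. In (2), put $u_t=r^\pi+\gamma PV_t-V_t$ and replace sums over $s$ by integrals against $d^\pi$.

**Theorem 6 (Consistency without realizability).** Let $\sigma=\tanh$, $B=M=\infty$ and $|c_0|\le1$. Let $w_0=S\xi$, where $\xi\sim\mathcal N(0,I_d)$, the scale $S>0$ is independent of $\xi$, and $\sqrt R\,\mathbb P(S\ge R)\to\infty$. Then

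$$
\frac1T\int_0^T\|V_t-V^\pi\|_{L^2(d^\pi)}^2dt\longrightarrow0 .
$$

**Soft Q-learning.** The proofs of Theorems 1–4 use only (1) and the fact that $u$ is $C^1$. They therefore apply to soft Q-learning with a full-support sampling distribution $d_b$, whenever the soft Bellman operator is a contraction in $L^2(d_b)$.

## 5 Conclusion

On finite on-policy problems, a heavy-tailed initialization makes unmodified semi-gradient TD converge to the true value function outside the lazy regime. Adding weak noise and weight decay preserves convergence. As they tend to zero, the equilibrium approaches the same parameter law as in supervised learning.

**Scope and limitations.** The last-iterate results concern finite state spaces, and their polynomial bounds are far too large to guide practice. Theorems 3 and 6 control time averages only, and Theorem 6 needs much heavier tails. We do not treat off-policy problems that violate (1), and we do not prove a statistical gain from feature learning. For tanh with an exactly Gaussian initialization of arbitrary scale and no noise, global convergence is not settled here.

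## Appendix A. Proofs of the Preliminary Results

### A.1 Proof of Proposition 1

Let $\xi\sim\mathcal N(0,I_d)$, and let $Q$ be the Gram matrix of the unit vectors $\hat x_s=x_s/|x_s|$. The arcsine formula for Gaussian signs gives

$$
\mathbb E[\chi(\xi)\chi(\xi)^\top]=\frac2\pi\sum_{j\ge0}\frac{\binom{2j}{j}}{4^j(2j+1)}\,Q^{\circ(2j+1)} .
$$

Every entrywise power $Q^{\circ(2j+1)}$ is positive semidefinite. Put $J:=\lceil\log(2n)/\Delta\rceil\le2n/\Delta$. For $j\ge J$, the off-diagonal entries of this power are at most $1/(2n)$ in absolute value, so the power is $\succeq I/2$. Its coefficient inside the sum is at least $j^{-3/2}/6$. Hence

$$
\mathbb E[\chi(\xi)\chi(\xi)^\top]\succeq\frac{I}{3\pi\sqrt J}\succeq m_0I,\qquad m_0:=\tfrac1{15}\sqrt{\Delta/n}.
$$

This proves (a).

For (b), choose open cones $\mathcal C_j\ni v_j$ and $\varepsilon>0$ such that $\chi_j(s)\,w\cdot x_s\ge\varepsilon|w|$ on $\mathcal C_j$ for all $s$. These cones are disjoint, so

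$$
G_R(\nu_0)\succeq\tfrac12\min_j\mathbb P\big(w\in\mathcal C_j,\ |w|\ge(R+1)/\varepsilon\big)\sum_j\chi_j\chi_j^\top .
$$

Both claims follow.

For (c), write $w=S\xi$, where $S$ is independent of $\xi$ and $\mathbb P(S\ge y)\ge y^{-k}/C_k$ for $y\ge1$. Let $\varepsilon:=m_0/(2n^2)$. The event $\min_s|\xi\cdot\hat x_s|<\varepsilon$ has probability at most $n\varepsilon$. Removing it lowers the Gaussian Gram matrix by at most $n^2\varepsilon=m_0/2$ in operator norm. Therefore

$$
m(R)\ge\frac{m_0}4\,\mathbb P\Big(S\ge\frac{R+1}{\varepsilon\Delta}\Big),
$$

which gives (c). ∎

### A.2 Proof of Lemma 1

By (2), $\dot a=(1-a^2/B^2)^2\langle u_t,h_t\rangle$. Thus $\frac d{dt}\Psi(a_t,a^*)=(a_t-a^*)\langle u_t,h_t\rangle$ for each neuron. Averaging gives

$$
\frac d{dt}\mathbb E\Psi(a_t,a^*)=\langle u_t,e_t\rangle+\langle u_t,V^\pi-\mathbb E[a^*h_t]\rangle .
$$

Apply (1) and integrate. ∎

## Appendix B. Proofs for the Unregularized Flow

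### B.1 Proof of Lemma 2

We work on an initial interval on which $\ell\le\ell_*$ and show that the inequality is strict there. By continuity, it then holds on all of $[0,T)$.

*Step 1: square integrability.* Put $G:=\mathbb E[1_\Omega\chi\chi^\top]$ and $a^*:=1_\Omega\langle\chi,G^{-1}V^\pi\rangle$. Then

$$
\mathbb E[a^*\chi]=V^\pi,\qquad\mathbb E(a^*)^2\le N^3,\qquad|a^*|\le N^{5/2}\le B/2 .
$$

By (i), $\|\mathbb E[a^*h_t]-V^\pi\|_\infty\le N^{3/2}\ell_*^{-2}$. The last term in Lemma 1 is therefore at most $1$.

Outside $\Omega$, we have $\Psi(a_0,0)=\frac{B^2}2\sinh^2(c_0/B)\le\frac12\sinh^2c_0$, where the middle expression means $c_0^2/2$ if $B=\infty$. On $\Omega$, both $|a_0|$ and $|a^*|$ are at most $B/2$, so $\Psi(a_0,a^*)\le(a_0-a^*)^2\le2+2(a^*)^2$. The right side of Lemma 1 is thus at most $N/2+3+2N^3\le3N^3$. It follows that

$$
\int_0^t|e|^2\le3N^4,\qquad
\mathbb Ea_t^2\le4\,\mathbb E\Psi(a_t,a^*)+2\,\mathbb E(a^*)^2\le14N^3\le N^4.\tag{5}
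$$

In particular, the bounds in (ii) apply.

*Step 2: the kernel.* Let $v$ be a unit vector. On $\Omega$, we have $\langle v,h_t\rangle^2\ge\frac12\langle v,\chi\rangle^2-N^{-3}$. By (5), the neurons with $|a_t|>B/2$ have mass at most $4N^{-4}$, and $\langle v,h_t\rangle^2\le N$ for every neuron. The remaining neurons have $\sigma_B'(c_t)\ge3/4$. Hence

$$
\langle v,K_tv\rangle\ge\frac9{16}\Big(\frac1{2N}-\frac5{N^3}\Big)\ge\frac1{4N}.
$$

*Step 3: integrability.* If $e_t$ vanishes at some time, it vanishes identically by Gronwall's inequality, and the remaining claims are trivial. Otherwise put $Z:=\langle e,K^{-1}e\rangle$, so that $|e|^2/\Gamma\le Z\le4N|e|^2$. Since $\dot e=Ku$,

$$
\dot Z=2\langle e,u\rangle-\langle K^{-1}e,\dot KK^{-1}e\rangle\le-\frac2N|e|^2+16N^2\Gamma|e|^3.\tag{6}
$$

Dividing by $2\sqrt Z$ gives

$$
\frac d{dt}\sqrt Z\le-\frac{|e|}{2N^{3/2}}+8N^2\Gamma^{3/2}|e|^2 .
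$$

The last term is integrable by (5). Also $|e_0|\le\sqrt n\,\mathbb E|a_0|+N\le2N$, so $\sqrt{Z_0}\le4N^{3/2}$. Integrating and using $N\ge16$, we obtain

$$
\ell(t)\le8N^3+48N^{15/2}\Gamma^{3/2}<\ell_* .
$$

*Step 4: the rate.* Let $T=\infty$ and $\varepsilon:=1/(16N^3\Gamma)$. If $Z\le\varepsilon^2/\Gamma$, then $|e|\le\varepsilon$, and (6) gives $\dot Z\le-|e|^2/N\le-Z/(4N^2)$. This sublevel set is therefore invariant. Outside it, $|e|^2>\varepsilon^2/(4N\Gamma)$. By (5), it is entered no later than time

$$
12N^5\Gamma/\varepsilon^2=3072N^{11}\Gamma^3\le\ell_*^2 .
$$

Since $|e|^2\le\Gamma Z$, this proves (4). ∎

### B.2 Proof of Proposition 2

Direct differentiation gives $|\nabla\phi_s|^2\le1+a^2$ and $\|\nabla^2\phi_s\|\le2+|a|$. By (1), $|\dot\theta|\le2|e|\sqrt{1+a^2}$. Consequently,

$$
\|K\|\le n\,\mathbb E(1+a^2),\qquad\|\dot K\|\le4n|e|\,(2+\sup|a|)\,\mathbb E(1+a^2).
$$

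If $\mathbb Ea^2\le N^4$, then $\sup|a|\le\min\{B,N^2\sqrt M\}\le N^2\bar B$. Thus hypothesis (ii) of Lemma 2 holds with $\Gamma=N^8\bar B$. This gives $\ell_*=N^{25}\bar B^2$ and $\omega(R)\le\ell_*^{-2}/N$.

Let $\Omega$ consist of the neurons that start in $\Omega_R$. Let $T$ be the first time at which the continuous function $\sup_\Omega|w_t-w_0|$ equals $1$. Before $T$, every preactivation of these neurons keeps its sign and has absolute value at least $R$. Hypothesis (i) therefore holds, and Lemma 2 gives $\ell\le\ell_*$ on $[0,T)$.

On $\Omega$, equation (2) yields $|a_t|\le1+2\ell(t)$ and $|\dot w|\le2\omega(R)(1+2\ell)|e|$. Hence

$$
|w_t-w_0|\le2\omega(R)(\ell_*+\ell_*^2)\le4/N<1 .
$$

So $T=\infty$, and (4) holds. Every neuron converges because $|\dot\theta|\le C|e|$ is integrable. The limiting kernel is $\succeq I/(4N)$. ∎

### B.3 Proof of Theorem 1

(a) For tanh, take $R=27\log N$. For a flat sigmoid, take a fixed $R$ with $\omega(R)=0$. In both cases, $\omega(R)\le N^{-53}\le N^{-51}M^{-2}$.

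Let $\hat\nu$ be the empirical initial law, and write $m=m(R)$. Each entry of $G_R(\hat\nu)$ has variance at most $1/M$, so

$$
\mathbb P\big(\|G_R(\hat\nu)-G_R(\nu_0)\|>m/2\big)\le\frac{4n^2}{Mm^2},\qquad
\mathbb P\Big(\int\sinh^2c\,d\hat\nu>N\Big)\le\frac4N .
$$

The sum is at most $5n^2/(Mm^2)$. If this bound is below one, then $m/2\ge1/N$. Outside the two events, Proposition 2 applies with $\ell_*^2=N^{50}M^2\le N^{52}$. Parts (b) and (c) of Proposition 1 turn $5n^2/(Mm^2)$ into the two stated probability bounds.

(b) Take $N=B^{1/4}$. For tanh, take $R=9\log B$, and for a flat sigmoid keep $R$ fixed as above. For large $B$, we have $N\ge N_0$ and $\omega(R)\le B^{-17}\le N^{-51}B^{-4}$. Also $m(R)=B^{-o(1)}\ge1/N$. Proposition 2 applies. ∎

## Appendix C. Proofs for the Noisy Dynamics

### C.1 Proof of Theorem 2

All constants in this proof are independent of $\tau$. Put

$$
\mathcal L:=\Delta_\theta-\kappa\,\theta\cdot\nabla_\theta,\qquad b_\nu:=\int\mathcal L\phi\,d\nu ,
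$$

where $\Delta_\theta$ is the Laplacian. The functions $\phi_s$ and $\langle\nabla\phi_s,\nabla\phi_{s'}\rangle$ are polynomials in $\tanh(c/B)$ and the $\tanh(w\cdot x_s)$. For any such polynomial $F$, the functions $F$, $\nabla F$, $\mathcal LF$ and $\nabla\mathcal LF$ are bounded, because $z\operatorname{sech}^2z$ and its derivative are bounded. Itô's formula applied to (3) gives

$$
\dot V_t=K_tu_t+\tau b_{\nu_t},\qquad\|K_t\|+|b_{\nu_t}|\le C,\qquad\|\dot K_t\|\le C(|e_t|+\tau).\tag{7}
$$

For $v\ne0$, the analytic function $w\mapsto\sum_sv_s\tanh(w\cdot x_s)$ is not identically zero, by Proposition 1(a). It is therefore nonzero almost everywhere. Thus $\langle v,\phi\rangle$ is nonconstant, and $K_\nu\succ0$ for every absolutely continuous $\nu$.

*Step 1: the equilibrium.* For $p\in\mathbb R^n$, define

$$
\Phi(p):=\log\int e^{\langle p,\phi\rangle}dg,\qquad g_p:=e^{\langle p,\phi\rangle-\Phi(p)}g .
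$$

Then $\nabla\Phi(p)=V_{g_p}$ and $\nabla^2\Phi(p)=\operatorname{Cov}_{g_p}(\phi)\succ0$.

For constant $u$, the only invariant law of (3) is $g_{u/\tau}$. Stationary laws therefore correspond to solutions of $\tau p=u(\nabla\Phi(p))$. The right side is bounded and continuous, so Brouwer's theorem provides a solution $p_\star$. For two solutions $p$ and $\tilde p$, (1) gives $\langle p-\tilde p,\nabla\Phi(p)-\nabla\Phi(\tilde p)\rangle\le0$. Strict convexity then gives $p=\tilde p$. We set $\nu_\star:=g_{p_\star}$.

Let $\nu_\infty$ be the limit of the unregularized flow, and let $v\ne0$. Since $K_{\nu_\infty}\succ0$, the law $\nu_\infty$ is not concentrated on maximizers of $\langle v,\phi\rangle$. Hence $\sup\langle v,\phi\rangle>\langle v,V^\pi\rangle$. The convex function $\tilde\Phi(p):=\Phi(p)-\langle p,V^\pi\rangle$ thus tends to infinity along every ray, and so it is coercive.

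Let $p^\dagger$ be its minimizer and $\nu^\dagger:=g_{p^\dagger}$. Then $V_{\nu^\dagger}=V^\pi$, and every $\nu$ with $V_\nu=V^\pi$ satisfies

$$
D_{\rm KL}(\nu\|g)=D_{\rm KL}(\nu\|\nu^\dagger)+D_{\rm KL}(\nu^\dagger\|g).
$$

This identifies $\nu^\dagger$ as the unique constrained minimizer.

By (1), $\langle p_\star,\nabla\tilde\Phi(p_\star)\rangle\le0$. Convexity gives $\tilde\Phi(p_\star)\le\tilde\Phi(0)$, and coercivity gives $|p_\star|\le C$. Using (1) again,

$$
|V_{\nu_\star}-V^\pi|\le\tau|p_\star|/\mu\le C\tau .
$$

Since $\Phi$ is strongly convex on bounded sets, $|p_\star-p^\dagger|\le C\tau$. As $\nabla^2\Phi$ is bounded, $D_{\rm KL}(\nu_\star\|\nu^\dagger)\le C\tau^2$.

*Step 2: the fast phase.* Let $4k:=\lambda_{\min}(K_{\nu_\infty})$. While $K_t\succeq kI$, the function $Z=\langle e,K^{-1}e\rangle$ is comparable to $|e|^2$. By (7), it satisfies

$$
\dot Z\le-2\mu|e|^2+C\tau|e|+C(|e|+\tau)|e|^2 .
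$$

So there is $\varepsilon_0>0$ such that, for $\tau\le\varepsilon_0$, we have $\dot Z\le-Z/C+C\tau^2$ as long as

$$
K_t\succeq kI,\qquad|e_t|\le\varepsilon_0.\tag{8}
$$

Given $\varepsilon\in(0,\varepsilon_0)$, choose a time $T$ at which the unregularized flow has $K_T\succeq3kI$ and $|e_T|\le\varepsilon/2$. Couple (2) and (3) through their initial points. By Gronwall's inequality, their mean distance at time $T$ tends to zero with $\tau$. For small $\tau$, the solution of (3) therefore has $K_T\succeq2kI$ and $|e_T|\le\varepsilon$. As long as (8) holds after time $T$,

$$
|e_t|\le C\varepsilon e^{-(t-T)/C}+C\tau,\qquad\|K_t-K_T\|\le C\varepsilon+C\tau t,
$$

with $C$ independent of $\varepsilon$ and $T$.

Now fix $\varepsilon$ and $\bar t_1\in(0,1/2]$ so small that, for small $\tau$, these bounds keep (8) strict until time $2\bar t_1/\tau$. From here on, constants may depend on these choices. With $p_t:=u_t/\tau$, we obtain for all small $\tau$

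$$
\ell(2\bar t_1/\tau)\le C,\qquad|p_t|\le C\quad\text{for }\bar t_1\le\tau t\le2\bar t_1.\tag{9}
$$

*Step 3: an entropy bound.* In the slow time $\bar t=\tau t$, equation (3) is the Ornstein–Uhlenbeck equation with generator $\mathcal L$ and additional drift $\nabla\langle p,\phi\rangle$. By variation of constants and the first bound in (9), the second moment at slow time $\bar t_1$ is at most $C$. By the second bound, the additional drift is bounded on $[\bar t_1,2\bar t_1]$.

Condition on $\theta_{\bar t_1}=z$, and fix another point $\tilde z$. On $[\bar t_1,2\bar t_1]$, the process $\theta_{\bar t}+(2-\bar t/\bar t_1)(\tilde z-z)$ starts at $\tilde z$ and ends at $\theta_{2\bar t_1}$. It solves the Ornstein–Uhlenbeck equation with an additional drift bounded by $C(1+|z-\tilde z|)$. By Girsanov's theorem, its endpoint has relative entropy at most $C(1+|z-\tilde z|^2)$ with respect to the endpoint of the Ornstein–Uhlenbeck process started at $\tilde z$.

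Average over $z$ and over $\tilde z\sim g$. Joint convexity of relative entropy and invariance of $g$ give $D_{\rm KL}(\nu\|g)\le C$ at slow time $2\bar t_1$.

*Step 4: the slow phase.* Let primes denote derivatives in $\bar t$. The Fokker–Planck equation is $\nu'=\nabla\cdot(\nu\nabla\log(\nu/g_p))$. Define

$$
H:=D_{\rm KL}(\nu\|\nu_\star),\qquad\mathcal I:=\mathcal I(\nu\|g_p),\qquad y:=V'=Kp+b_\nu,\qquad Y:=\langle y,K^{-1}y\rangle .
$$

The function $\log(\nu_\star/g)$ is uniformly bounded. Steps 2 and 3 therefore give $H+Y\le E_0$ at slow time $2\bar t_1$, with $E_0$ independent of $\tau$. We show that $H+Y$ decays exponentially whenever $H+Y\le E_0+1$.

In this region, $\nu$ lies in a fixed sublevel set of $D_{\rm KL}(\cdot\|g)$. That set is weakly compact and consists of absolutely continuous laws. Since $K_\nu$ is weakly continuous in $\nu$, we get $K\succeq I/C$. Also $|y|\le C$, and hence $|p|\le C$.

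By the Holley–Stroock bounded perturbation principle, $g_p$ satisfies a log-Sobolev inequality with a uniform constant. Thus $D_{\rm KL}(\nu\|g_p)\le C\mathcal I$. Moreover,

$$
D_{\rm KL}(\nu\|g_p)=H+D_{\rm KL}(\nu_\star\|g_p)-\langle p-p_\star,V_\nu-V_{\nu_\star}\rangle .
$$

The inner product is nonpositive by (1). The middle term is at least $|p-p_\star|^2/C$, by strong convexity of $\Phi$ on bounded sets. Therefore

$$
H+|p-p_\star|^2\le C\mathcal I.\tag{10}
$$

The drift is the sum of a linear and a bounded smooth field, and the entropy and second moment are finite. Hence $\mathcal I$ is locally integrable in time and the chain rule for entropy holds (Bogachev et al., 2015, Chapter 7; Ambrosio et al., 2008, Chapter 10). Since $\nabla\log(\nu/\nu_\star)=\nabla\log(\nu/g_p)+\nabla\langle p-p_\star,\phi\rangle$, we have for almost every time

$$
H'=-\mathcal I+\langle p-p_\star,y\rangle\le-\mathcal I+C|y|\sqrt{\mathcal I}.
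$$

For smooth bounded $F$ with bounded gradient, the Fokker–Planck equation gives $|(\int F\,d\nu)'|\le\|\nabla F\|_\infty\sqrt{\mathcal I}$. Thus $\|K'\|+|b_\nu'|\le C\sqrt{\mathcal I}$. From $p=u(V)/\tau$ and (1), we also have $\langle y,p'\rangle\le-\mu|y|^2/\tau$. It follows that

$$
\begin{aligned}
Y'&=2\langle y,p'\rangle+2\langle K^{-1}y,K'p+b_\nu'\rangle-\langle K^{-1}y,K'K^{-1}y\rangle\\
&\le-\frac{2\mu}\tau|y|^2+C|y|\sqrt{\mathcal I}.
\end{aligned}
$$

For small $\tau$, Young's inequality and (10) now give

$$
(H+Y)'\le-\tfrac12\mathcal I-\frac\mu\tau|y|^2\le-(H+Y)/C .
$$

The region is therefore never left, and $H\le E_0e^{-(\bar t-2\bar t_1)/C}$ for $\bar t\ge2\bar t_1$. ∎

### C.2 Proof of Theorem 3

The equation for $c$ contains no noise, so the computation in Lemma 1 holds path by path. In particular, $a^*$ may depend on the neuron's entire noise path.

Lemma 1 with $a^*=0$ gives $\mu\int_0^t|e|^2\le C+C\ell(t)$. Since $\ell(t)^2\le t\int_0^t|e|^2$, we obtain

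$$
\ell(t)\le C(1+t),\qquad\sup|c_t|\le C(1+t).\tag{11}
$$

Choose $A_0$ with $\mathbb P(|w_0|\le A_0)\ge1/2$. The accumulated noise $\zeta_t:=\int_0^t\sqrt{2\tau_{t'}}\,dW_{t'}$ has coordinate variance $\Sigma_t=\tau\log^2(1+t)$. For a large constant $A$ and the basis $\chi_j$ of Proposition 1, define the disjoint events

$$
\Omega^j:=\big\{|w_0|\le A_0,\ \ \chi_j(s)\,\zeta_t\cdot x_s>A\log(1+t)\text{ for all }s\text{ and all }t\in[1,T]\big\}.
$$

As a function of $\log\Sigma_t$, the process $\zeta_t/\sqrt{\Sigma_t}$ is a stationary Ornstein–Uhlenbeck process. The event $\Omega^j$ requires it to stay in a fixed nonempty open set for a duration of at most $2\log\log T+C$. Fix a closed ball inside that set. From any point of the ball, the probability of staying in the set for unit time and ending in the ball is bounded below. The Markov property then gives $\mathbb P(\Omega^j)\ge(\log T)^{-C}$, with $C$ depending on $A$.

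By (11), the drift moves $w$ by at most a constant $C_1$ during $[0,1]$. Consider a neuron in $\Omega^j$, and take $A$ large. As long as the drift accumulated after time $1$ is at most $1$,

$$
\chi_j(s)\,w_t\cdot x_s\ge A\log(1+t)-A_0-C_1-1\ge\tfrac A2\log(1+t).
$$

Both $|\sigma'(w_t\cdot x_s)|$ and $\|h_t-\chi_j\|_\infty$ are then at most $4(1+t)^{-A}$. By (11), the drift accumulated after time $1$ is at most

$$
C\int_1^\infty(1+t)^{1-A}|e_t|\,dt\le C\sum_{i\ge1}(1+i)^{2-A},
$$

with $C$ independent of $A$ and $T$. This is below $1$ for large $A$, so the bounds hold throughout $[1,T]$.

Fix such an $A$. Write $V^\pi=\sum_j\beta_j\chi_j$, and put $a^*:=\sum_j\beta_j1_{\Omega^j}/\mathbb P(\Omega^j)$. Then $\mathbb E(a^*)^2\le(\log T)^C$, and $\|\mathbb E[a^*h_t]-V^\pi\|_\infty\le C(1+t)^{-A}$ on $[0,T]$. Lemma 1 and (11) give $\int_0^T|e|^2\le(\log T)^C$. ∎

## Appendix D. Proofs of the Extensions

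### D.1 Proof of Theorem 4

Constants here are independent of $M$, which is taken large. Put $R:=\log^2M$. We define *locked* neurons from the initial weights.

- A first-layer neuron is locked of type $j$ if $\chi_j(s)\,w\cdot x_s\ge R+1$ for all $s$.
- Neuron $i$ in layer $l\ge2$ is locked of type $j$ if some locked neuron $i_0$ of type $j$ in layer $l-1$ satisfies $W^l_{ii_0}\ge8MR$ and $\sum_{i'\ne i_0}|W^l_{ii'}|\le MR$.

*Locked neurons exist.* A first-layer neuron is locked of type $j$ with probability at least $R^{-d}/C$. Indeed, the Cauchy product density is at least $R^{-2d}/C$ on a suitable ball of radius comparable to $R$.

Suppose that layer $l-1$ has at least $M(\log M)^{-C}$ locked neurons of type $j$. A sum of $M$ absolute Cauchy variables is at most $MR$ with probability tending to one, by truncation at $MR$ and Markov's inequality. For each candidate $i_0$, the defining event thus has probability at least $1/(CMR)$. These events are disjoint in $i_0$, so each neuron of layer $l$ is locked of type $j$ with probability at least $(\log M)^{-C}$, for a larger $C$.

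The rows of $W^l$ are independent. Chebyshev's inequality and induction show that, with probability tending to one, the last hidden layer has at least $M(\log M)^{-C}$ locked neurons of each type with $|c_0|\le1$. Let $\Omega$ be the set of these neurons, and assign the vector $\chi_j$ to those of type $j$. Then $\mathbb E[1_\Omega\chi\chi^\top]\succeq I/M$. The empirical average of $\sinh^2c_0$ is also at most $M$ with probability tending to one.

*Locked neurons stay saturated.* Let $T$ be the first time at which the incoming parameters of some locked neuron have moved by $1$ in $\ell^1$ norm. We claim that before $T$, the preactivation $z$ of every locked neuron of type $j$ satisfies $\chi_j(s)z(s)\ge R$. This is immediate in the first layer. In later layers, induction gives

$$
\chi_j(s)z(s)\ge\frac{\sigma_B(8MR-1)\tanh R-(MR+1)}M\ge R .
$$

All effective weights above the first layer are bounded by $B=M^q$. The first two derivatives of $V$ in the parameters, and its first derivatives in the hidden activations, are therefore bounded everywhere by $M^C$. So hypothesis (ii) of Lemma 2 holds with $N=M$ and $\Gamma=M^C$, and $\ell_*$ is a fixed power of $M$. Since $\omega(R)\le4e^{-2\log^2M}$, hypothesis (i) holds before $T$. Hence $\ell\le\ell_*$ on $[0,T)$.

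The velocity of each incoming parameter of a locked neuron contains a factor $\sigma'(z(s))$. Their total displacement is therefore at most $M^C\omega(R)\ell_*<1$, and so $T=\infty$. Lemma 2 and the bound $|\dot\vartheta|\le M^C|e|$ complete the proof. ∎

### D.2 Proof of Theorem 5

We combine the Poisson-equation method (Benveniste et al., 1990) with a local argument of the kind used by Fehrman et al. (2020). Write $\mathbf E$ for expectation over the trajectory.

Cut off the update smoothly outside a ball containing the $2$-neighborhood of the flow's path. The iterates will stay in this ball on the event constructed below. Let $F(\vartheta,s)$ be the mean update direction in state $s$, and let $f(\vartheta)$ be its stationary average. Inside the ball, $f$ is the vector field of the TD flow.

By irreducibility, the equation $\hat F-P\hat F=F-f$ has a solution that is bounded and Lipschitz in $\vartheta$. Put $y_k:=\vartheta_k+\eta_k\hat F(\vartheta_k,s_k)$. Since $\eta_k-\eta_{k+1}=o(\eta_k^2)$,

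$$
y_{k+1}=y_k+\eta_kf(y_k)+\eta_k\xi_{k+1}+O(\eta_k^2),
$$

where the $\xi_k$ are bounded martingale differences. Let $\zeta_k$ denote the partial sums of the last two terms. They converge almost surely. By Doob's inequality, $\mathbf E\sup_k|\zeta_k|\to0$ as $k_0\to\infty$.

Let $\vartheta_\infty$ be the limit of the flow. By the identity in (6), there is a closed ball $U$ of radius $2\varrho\le1$ around $\vartheta_\infty$ with the following properties. The function $Z=\langle e,K^{-1}e\rangle$ is smooth and nonnegative near $U$, and on $U$,

$$
\langle\nabla Z,f\rangle\le-Z/C,\qquad|f|\le C\sqrt Z .
$$

Fix $\varepsilon<\varrho$, and choose $T$ such that the flow at time $T$ is within $\varepsilon/2$ of $\vartheta_\infty$. Let $k_1$ be the first index with $\sum_{k<k_1}\eta_k\ge T$. Consider the event that $y_k$ stays within $\varepsilon$ of the flow's path up to $k_1$ and that $|y_{k_1}-\vartheta_\infty|\le\varepsilon$. By the discrete Gronwall inequality, its probability tends to one as $k_0\to\infty$.

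Let $J_k$ be the indicator that this event occurs and that $y_{k_1},\dots,y_k\in U$. Put $z_k:=\mathbf E[J_kZ(y_k)]$. Taylor's formula gives $z_{k+1}\le(1-\eta_k/C)z_k+C\eta_k^2$. For large $k_0$, induction yields

$$
z_k\le C\varepsilon^2\exp\Big(-\frac1C\sum_{k_1\le i<k}\eta_i\Big)+C\eta_k .
$$

Consequently,

$$
\mathbf E\sum_{k\ge k_1}J_k\eta_k|f(y_k)|\le C\varepsilon+C\sum_k\eta_k^{3/2},
$$

where $C$ does not depend on $\varepsilon$. The last sum tends to zero as $k_0\to\infty$, because $\alpha>2/3$.

With probability at least $1-C\varepsilon-o(1)$, we therefore have $J_{k_1}=1$ and

$$
\sum_{k\ge k_1}J_k\eta_k|f(y_k)|+2\sup_k|\zeta_k|<\varrho .
$$

On this event, $y_k$ never leaves $U$ after $k_1$, and it converges. Since $z_k\to0$, Fatou's lemma shows that $Z$ vanishes at the limit almost surely on this event. Finally, $\vartheta_k-y_k\to0$, and $\varepsilon$ was arbitrary. ∎

### D.3 Proof of Theorem 6

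All function norms and inner products here are those of $L^2(d^\pi)$, including the norm in $\ell$. We have $\langle u,e\rangle\le-(1-\gamma)\|e\|^2$ and $\|u\|\le2\|e\|$. The proof of Lemma 1 therefore gives

$$
(1-\gamma)\int_0^T\|e_t\|^2dt\le\tfrac12\mathbb E(c_0-a^*)^2+2\ell(T)\sup_{t\le T}\big\|\mathbb E[a^*h_t]-V^\pi\big\|.\tag{12}
$$

Taking $a^*=0$ yields $\ell(T)\le CT$ for $T\ge1$. By (2), every neuron then satisfies $|w_t-w_0|\le C_1T^2$ on $[0,T]$.

The functions $s\mapsto\mathbb E[\beta(\xi)\operatorname{sgn}(\xi\cdot x_s)]$ with bounded $\beta$ are dense in $L^2(d^\pi)$. To see this, let $f$ be orthogonal to all of them. Then $\int\operatorname{sgn}(\xi\cdot x_s)f(s)\,d^\pi(ds)=0$ for almost every $\xi$. The sign is constant on the state space for an open set of $\xi$, so the signed measure $f\,d^\pi$ has total mass zero. It consequently gives zero mass to almost every half-space. Almost all of its one-dimensional projections vanish, so its Fourier transform vanishes, and $f=0$.

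Fix $\varepsilon>0$, and choose a bounded $\beta$ for which this function is within $\varepsilon$ of $V^\pi$. Put

$$
\psi_T:=\inf_{R\ge T^2}\sqrt R\,\mathbb P(S\ge R),\qquad R_T:=T^2\psi_T,\qquad m_T:=\mathbb P(S\ge R_T).
$$

Then $\psi_T\to\infty$, and $Tm_T\ge\sqrt{\psi_T}$ for large $T$. Hence $a^*:=\beta(\xi)1_{\{S\ge R_T\}}/m_T$ satisfies $\mathbb E(a^*)^2=o(T)$.

If $S\ge R_T$ and $|\xi\cdot x_s|\ge(C_1+1)/\psi_T$, then $|h_t(s)-\operatorname{sgn}(\xi\cdot x_s)|\le\omega(T^2)$ for all $t\le T$. Since $|x_s|$ is bounded below, the condition on $\xi$ fails with probability $O(1/\psi_T)$, uniformly in $s$. The supremum in (12) is therefore at most $2\varepsilon$ for large $T$. We conclude that

$$
\limsup_{T\to\infty}\frac1T\int_0^T\|e_t\|^2dt\le C\varepsilon ,
$$

with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
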